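# Sharp Limits of Criticality in Neural Network Effective Theories at the $K^\star=0$ Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the single criticality condition of neural network effective theory guarantees for Gaussian multilayer perceptrons whose kernel flows to $K^\star=0$. We consider smooth activation functions with bounded derivatives, whose even part is zero or not flat at the origin. At any fixed nonzero inputs, the leading $1/n$ coefficient of the connected $2k$-point correlator at layer $\ell$ is $O(\ell^{5(k-1)})$, and the Gaussian limit holds up to depth $O(n^{1/5})$ at width $n$. Both bounds are optimal: a smooth increasing activation comes within any prescribed diverging factor of them along subsequences. The condition does not imply a power-law response to perturbations. A shifted tanh responds like $e^{\pm c\sqrt\ell}$, and smooth examples exceed any given subexponential rate.

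---

***Introduction*** — A deep network transmits signals only if its initialization is tuned to criticality [1]. At finite width one must also control the non-Gaussian fluctuations of the neurons, which are measured by the connected correlators $V_{2k}$ [2, 3]. For tanh-like activations, Hanin [4] proved that $V_{2k}$, in units of the kernel, grows like $\ell^{k-1}$ for $k=2,3,4$. He conjectured that depth over width is the expansion parameter in general.

Banta, Cai, Craig and Zhang [5] proposed a structural explanation of such power laws. Their diagrams show that one susceptibility $\chi$ propagates perturbations of every $V_{2k}$. They concluded that a single condition, that $\chi$ be the identity at the fixed point, makes all these perturbations and correlators scale as powers of depth. They verified the condition for all smooth activations with $\sigma(0)=0\ne\sigma'(0)$. The argument has since been extended to the neural tangent kernel [6].

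Other recent work treats the generic $1/\ell$ approach to $K^\star=0$ [7], mixtures of activations for which the quadratic term of the kernel recursion cancels [8], and non-Gaussian approximations at fixed depth [9]. To our knowledge, the worst behavior compatible with the single condition has not been determined.

In this letter we determine it. The response to perturbations need not be a power law. The correlators at fixed inputs are nevertheless polynomially bounded, for a different reason. Their optimal exponent is $5(k-1)$ rather than $k-1$, and the guaranteed depth is $n^{1/5}$ rather than $n$. Proofs are in the Supplemental Material.

***Networks at criticality*** — Let
$$\phi^{(1)}(x)=W^{(1)}x,\qquad \phi^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\big(\phi^{(\ell)}(x)\big),$$
with $x\in\mathbb R^{n_0}$ and all layers of width $n$. The weights are independent centered Gaussians, of variance $1/n_0$ in the first layer and $1/n$ afterwards. Write $\langle\cdot\rangle_K$ for the centered Gaussian average with covariance $K$, and set $F(K)=\langle\sigma^2\rangle_K$. We call $\sigma$ *admissible* if:

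1. $\sigma$ is smooth, each derivative of order $\ge1$ is bounded, $\sigma(0)=0$ and $\sigma'(0)=1$;
2. $F(K)<K$ for all $K>0$;
3. $\sigma(z)+\sigma(-z)$ is identically zero or vanishes to finite order at $0$.

By item 1, our initialization is the critical tuning $C_W=1$, $C_b=0$, and the condition of Ref. [5] holds at $K^\star=0$. Item 2 says that every input flows to this fixed point. Item 3 holds for every odd or real-analytic $\sigma$, and is used only to compare distinct inputs.

Fix finitely many nonzero inputs $x_a$. Given the previous layer, the neurons of layer $\ell$ are independent Gaussians with covariance $G^{(\ell)}$, where
$$G^{(1)}_{ab}=\frac{x_a\cdot x_b}{n_0},\qquad G^{(\ell+1)}_{ab}=\frac1n\sum_{j=1}^n\sigma\big(\phi_j^{(\ell)}(x_a)\big)\,\sigma\big(\phi_j^{(\ell)}(x_b)\big).$$
The kernel $K^{(\ell)}$ is the limit of $G^{(\ell)}$ as $n\to\infty$. Connected correlators of the neurons are joint cumulants $\kappa$ of $G^{(\ell)}$ [4, 9], with leading coefficients
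$$V_{2k}^{(\ell)}(a_1b_1;\dots;a_kb_k)=\lim_{n\to\infty}n^{k-1}\kappa\big(G^{(\ell)}_{a_1b_1},\dots,G^{(\ell)}_{a_kb_k}\big).$$
For one input we drop the indices and write $K_\ell$ for the kernel, so that $K_{\ell+1}=F(K_\ell)$.

***Response to perturbations*** — Under the linearized flow, a perturbation of the first-layer kernel that vanishes at coincident inputs is multiplied by
$$R^{(\ell)}_{ab}=\prod_{s<\ell}\big\langle\sigma'(\phi_a)\sigma'(\phi_b)\big\rangle_{K^{(s)}}.$$
The corresponding perturbations of $V_{2k}$ acquire $k$ such factors [5]. The coincident limit $R_{aa}^{(\ell)}$ also measures gradients: $R_{aa}^{(\ell)}/n_0$ is the infinite-width variance of a neuron's derivative in a unit direction orthogonal to $x_a$ [3].

The single condition makes the factors of $R$ tend to $1$, but does not say how fast. For analytic activations the rate is decided by two integers.

**Theorem 1.** *Let $\sigma$ be admissible and real-analytic. Write*
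$$K-F(K)=\alpha K^{p+1}+\cdots,\qquad \tfrac12\big(\sigma(z)+\sigma(-z)\big)=\beta z^{q+1}+\cdots,$$
*with $\alpha>0$ and $\beta\neq0$, or with $q=\infty$ if $\sigma$ is odd. For finite $q$ put $\lambda=\beta^2q^2(2q-1)!!$. Then*
$$\log R_{aa}^{(\ell)}=\begin{cases}\big(-1/p+o(1)\big)\log\ell,&q>p,\\[2pt] \big((\lambda/\alpha-1)/p+o(1)\big)\log\ell,&q=p,\\[2pt] \Big(\dfrac{\lambda(\alpha p)^{-q/p}}{1-q/p}+o(1)\Big)\,\ell^{\,1-q/p},&q<p.\end{cases}$$
*In particular, the shifted tanh*
$$\sigma(z)=\frac{\tanh(z+z_0)-\tanh z_0}{1-\tanh^2z_0},\qquad \tanh^2z_0=\frac29,\tag{1}$$
*is admissible and has $K_\ell\sim\sqrt{27/(214\,\ell)}$. For any distinct inputs of equal norm it satisfies*
$$\log R_{aa}^{(\ell)}\sim\sqrt{8\ell/321},\qquad \log R_{ab}^{(\ell)}\sim-\sqrt{8\ell/321}.$$

A power-law response therefore requires a second condition, $q\ge p$. The network (1) has a power-law variance, yet among inputs of a given norm its response is a power law at no pair. Growth like $e^{c\sqrt\ell}$ is known for residual networks [10], where the variance diverges. Here it occurs in a critical perceptron.

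***Worst-case growth of correlators*** — Since $R$ can grow faster than any power, the linearized recursion cannot by itself bound the correlators. A polynomial bound holds nonetheless.

**Theorem 2.** *Let $\sigma$ be admissible, and fix finitely many nonzero inputs.*

*(a) $|R^{(\ell)}_{ab}|\le e^{o(\ell)}$.*

*(b) For each $k\ge2$ there is $C_k$, depending on $\sigma$ and the inputs, such that for all $\ell$*
$$\big|V_{2k}^{(\ell)}(a_1b_1;\dots;a_kb_k)\big|\le C_k\,\ell^{\,5(k-1)}\prod_{i=1}^k\sqrt{K^{(\ell)}_{a_ia_i}K^{(\ell)}_{b_ib_i}}.$$

*(c) If $n\to\infty$ and $L=O(n^{1/5})$, then $\big(G^{(L)}_{ab}-K^{(L)}_{ab}\big)\big/\sqrt{K^{(L)}_{aa}K^{(L)}_{bb}}\to0$ in probability. Hence any fixed number of normalized neurons in layer $L$ are asymptotically Gaussian.*

None of these three rates can be improved.

**Theorem 3.** *Let $\eta_\ell>0$ be any sequence tending to $0$. There is an admissible $\sigma$ with $\inf\sigma'>0$ such that, for a single input with $|x|^2=n_0$:*

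*(a) $R^{(\ell)}\ge e^{\eta_\ell\ell}$ for all large $\ell$.*

*(b) For every $k\ge2$, $|V_{2k}^{(\ell)}|\ge\eta_\ell\,\ell^{\,5(k-1)}$ for infinitely many $\ell$.*

*(c) Along a sequence of widths $n\to\infty$ and depths $L\le n^{1/5}/\eta_n$, the law of $\phi_1^{(L)}/\sqrt{K_L}$ converges to the mixture $\frac12\mathcal N(0,2)+\frac12\mathcal N(0,\frac12)$.*

Part (c) of each theorem concerns the exact finite network, with no expansion in $1/n$.

***Bottlenecks in the RG flow*** — We first explain the exponent informally. Let $d_\ell=K_\ell-K_{\ell+1}$. A fluctuation of relative size $n^{-1/2}$ at layer $\ell$ shifts the flow by about $n^{-1/2}K_\ell/d_\ell$ layers. Because $K-F(K)$ is smooth and nonnegative, the flow cannot slow down abruptly, and $d_\ell/K_\ell\ge c\,\ell^{-2}$. The accumulated shift thus has variance at most $Cn^{-1}\sum_{s\le\ell}s^4\le C\ell^5/n$.

This is attained when the graph of $F$ almost touches the diagonal. Such bottlenecks are familiar from intermittency [11], and the same scaling of the passage-time variance is known for noisy saddle-node models of neurons [12].

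Distinct inputs need a further idea. The map that updates their correlation coefficient extends to a holomorphic self-map of the unit disc. Cauchy's estimates then bound the derivatives of all its iterates away from $\pm1$, however large $R_{aa}$ becomes.

To saturate the bounds with one activation, we place infinitely many bottlenecks on the way to $K^\star=0$. The function
$$g(z)=e^{-2/z^2}-e^{-3/(2z^2)}\cos(2/z^2)$$
has Gaussian average
$$H(K)=\langle g\rangle_K=e^{-2/\sqrt K}\big(1-\cos K^{-1/2}\big),\tag{2}$$
which is nonnegative and has double zeros accumulating at $0$. We take
$$\sigma(z)=z\Big[1+\tfrac12\tanh z-z^{-2}\sum_{j\ge0}\varepsilon_j\,g(2^jz)\Big]^{1/2},\tag{3}$$
with rapidly decreasing $\varepsilon_j>0$. This is a smooth leaky ReLU. Each $\varepsilon_j$ with $j\ge1$ sets the gap of one bottleneck. The tanh term drops out of $F$, but it makes $R$ grow.

***Summary and outlook*** — For admissible activations, the single condition guarantees a subexponential response, correlators of order $\ell^{5(k-1)}$, and Gaussianity up to depth $n^{1/5}$. Each of these is sharp.

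Our examples have $F''(0)=0$, so they do not conflict with the known results for tanh or for generic activations. The example (3) is not analytic, and Theorem 3(b,c) holds along subsequences. We do not know whether item 3 of admissibility can be dropped for distinct inputs. It would also be interesting to find the optimal exponents for orthogonal weights.

---

# Supplemental Material

Constants $c,C>0$ may change from line to line. They never depend on the layer or the width.

## Recursion for all connected correlators

This section applies classical cumulant calculus [13] to extend the recursions of Refs. [4, 5] to every order. It uses only item 1 of admissibility.

Let $\mathcal A$ be the algebra of functions on the cone of positive semidefinite matrices that are smooth up to the boundary, with all derivatives polynomially bounded. Let $c_m(G)$ be the $m$th cumulant tensor of the matrix $\sigma(\phi_a)\sigma(\phi_b)$ for $\phi\sim\mathcal N(0,G)$. The kernel map is $\Phi=c_1$. Gaussian integration by parts turns $G$-derivatives into $\phi$-derivatives, so the entries of $c_m$ lie in $\mathcal A$.

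A *hypertree* on a finite set $S$ is a family of subsets $e\subset S$ with $|e|\ge2$, called edges, whose vertex–edge incidence graph is a tree. Thus $\sum_e(|e|-1)=|S|-1$. A one-point set carries only the empty hypertree. Given symmetric tensors $U_2,U_3,\dots$ and functions $\psi_i\in\mathcal A$, define
$$\mathrm{Tree}[U;\psi_S](G)=\sum_{T}\Big(\bigotimes_{i\in S}D^{\deg i}\psi_i(G)\Big)\cdot\Big(\bigotimes_{e\in T}U_{|e|}\Big).$$
The sum is over hypertrees on $S$, with one contraction for each incidence $i\in e$.

**Lemma 1.** *Let $X_n$ be random positive semidefinite matrices with $\mathbb EX_n\to G$ and $n^{m-1}\kappa_m(X_n)\to U_m$ for all $m\ge2$. Then*
$$n^{k-1}\kappa\big(\psi_1(X_n),\dots,\psi_k(X_n)\big)\to\mathrm{Tree}[U;\psi_1,\dots,\psi_k](G).$$

*Proof.* We have $X_n-\mathbb EX_n=O(n^{-1/2})$ in every $L^r$. This settles $k=1$. It also lets us replace each $\psi_i$ by its Taylor polynomial of degree $2k$ at $\mathbb EX_n$, with error $O(n^{-k})$.

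By the Leonov–Shiryaev formula, a joint cumulant of $k$ monomials is a sum of products of cumulants, over those partitions of all the factors that connect the monomials. Singletons contribute zero because the factors are centered. A partition of $I$ factors into $E$ blocks contributes $O(n^{E-I})$. Connectedness gives $I-E\ge k-1$, with equality exactly for hypertrees. Each Taylor coefficient $1/j!$ cancels the $j!$ ways of assigning factors to edges. ∎

For a set of labels $B$, define $\Gamma(\psi_B)(G)=\mathrm{Tree}[c(G);\psi_B](\Phi(G))$. For one label, $\Gamma(\psi)=\psi\circ\Phi$.

**Lemma 2.** *The limits $\mathcal V_\ell(\psi_1,\dots,\psi_k)=\lim_n n^{k-1}\kappa\big(\psi_1(G^{(\ell)}),\dots,\psi_k(G^{(\ell)})\big)$ exist. They are given by Lemma 1 with $U_m=V_{2m}^{(\ell)}$ and $G=K^{(\ell)}$. Moreover,*
$$\mathcal V_{\ell+1}(\psi_1,\dots,\psi_k)=\sum_\pi\mathcal V_\ell\big(\Gamma(\psi_B):B\in\pi\big),\tag{A.1}$$
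*where $\pi$ runs over the partitions of $\{1,\dots,k\}$.*

*Proof.* We use induction on $\ell$. The first layer is deterministic. Given $G^{(\ell)}=G$, the next matrix is an average of $n$ independent copies, with cumulants $n^{1-m}c_m(G)$.

Take the $\psi_i$ to be polynomials. By the preceding proof, the conditional cumulant of those with $i\in B$ is a polynomial in $1/n$ with coefficients in $\mathcal A$, beginning with $n^{1-|B|}\Gamma(\psi_B)$. The law of total cumulance expresses a cumulant as the sum over $\pi$ of the joint cumulants of these conditional cumulants. This gives (A.1) for polynomials.

In particular Lemma 1 applies to $G^{(\ell+1)}$. Both sides of (A.1) now depend on only finitely many derivatives of the $\psi_i$ at $K^{(\ell+1)}$, so the identity extends to $\mathcal A$. ∎

For one input and $\psi_i(G)=G$, this reads
$$V_{2k}^{(\ell+1)}=\sum_\pi\ \sum_{T\text{ on }\pi}\ \prod_{B\in\pi}c_{|B|}^{(\deg B)}(K_\ell)\prod_{e\in T}V^{(\ell)}_{2|e|},\tag{A.2}$$
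where the vertices of $T$ are the blocks of $\pi$, and $c_m^{(j)}$ is a $j$th derivative.

## Geometry of the kernel flow

Let $\sigma$ be admissible. For one input, $K_\ell$ decreases to $0$. Put
$$d_\ell=K_\ell-K_{\ell+1},\qquad f_\ell=d_\ell/K_\ell.$$

**Lemma 3.** $c\,\ell^{-2}\le f_\ell\le CK_\ell$.

*Proof.* The upper bound follows from $F(K)=K+O(K^2)$. Differentiating the Gaussian density and using $|\sigma(z)|\le C|z|$ gives $(K\partial_K)^jF=O(K)$ on $(0,\infty)$. Hence $h(u)=1-e^{-u}F(e^u)$ is positive and has bounded second derivative on $\mathbb R$.

Minimizing the right side of $0\le h(u)+th'(u)+Ct^2$ over $t$ gives $h'^2\le Ch$. So $\sqrt h$ is Lipschitz. Since $f_\ell=h(\log K_\ell)$ and $|\log K_{\ell+1}-\log K_\ell|\le2f_\ell$ for large $\ell$, we get $|\sqrt{f_{\ell+1}}-\sqrt{f_\ell}|\le Cf_\ell$. As $f_\ell\to0$, this implies $|f_{\ell+1}^{-1/2}-f_\ell^{-1/2}|\le C$. Now sum over $\ell$. ∎

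The same derivative bounds, with smoothness at $0$, show that $F''$ is bounded on $[0,\infty)$.

At layer $\ell$, use the coordinate $y=(G-K_\ell)/d_\ell$. The kernel map becomes
$$Y_\ell(y)=\frac{F(K_\ell+d_\ell y)-K_{\ell+1}}{d_{\ell+1}}.$$
Suppose $F'\ge\frac12$ on $[0,K_\ell]$, as holds for large $\ell$. The mean value theorem gives $d_{\ell+1}/d_\ell=F'(K_\ell)+O(d_\ell)$ and $d_{\ell+1}/d_\ell\ge\frac12$. Therefore
$$Y_\ell(y)=y\big[1+O\big((1+|y|)d_\ell\big)\big],\qquad Y_\ell^{(j)}(0)=O(d_\ell)\quad(j\ge2).\tag{A.3}$$

We turn to several inputs. Repeated inputs can be discarded. So can one of $\pm x$ when $\sigma$ is odd, because then $\phi(-x)=-\phi(x)$. We assume this has been done.

Let $Z$ be a standard Gaussian. Let $h_m(K)$ be the coefficients of the unit vector $e_K=\sigma(\sqrt KZ)/\sqrt{F(K)}$ in the orthonormal Hermite basis of $L^2$. Mehler's formula, used for network kernels in Ref. [14], shows that the correlation coefficient of two inputs with variances $K,K'$ is updated by
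$$P(K,K',\rho)=\sum_{m\ge0}h_m(K)h_m(K')\rho^m.$$
For small variances $h_1\ne0$. By Cauchy–Schwarz, $P$ is then a holomorphic self-map of the disc $|\rho|<1$.

Write $\sigma(z)=z+z^2s(z)$, where $s$ and all its derivatives are bounded. Then $\sigma(\sqrt KZ)/\sqrt K=Z+\sqrt KZ^2s(\sqrt KZ)$. It follows that, for small $K$,
$$\|(K\partial_K)^je_K\|_{L^2}=O(\sqrt K)\qquad(j\ge1).\tag{A.4}$$

**Lemma 4.** *There is $r_0<1$ such that the kernel correlations satisfy $|\rho^{(\ell)}_{ab}|\le r_0$ for $a\ne b$ and all large $\ell$.*

*Proof.* A nonsingular $2\times2$ covariance stays nonsingular under $\Phi$, because $\sigma$ is not constant. If it is singular at layer $2$, then $x_b=tx_a$, and $\sigma(tz)$ is proportional to $\sigma(z)$. Comparing slopes at $0$ gives $\sigma(tz)=t\sigma(z)$. If $|t|\ne1$, iteration gives $\sigma(z)=z$, contradicting item 2. The cases $t=\pm1$ were discarded. So $|\rho^{(\ell)}_{ab}|<1$ for $\ell\ge2$.

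If $\sigma$ is odd, then $h_0=0$. Otherwise its even part begins with a multiple of $z^{2j}$, and $h_2/h_0\to\sqrt2\,j$ as $K\to0$. In both cases $h_0^2\le\frac34h_2^2$ for small $K$. For $\frac34\le r<1$ we obtain
$$\sum_mh_m^2r^m-r\le(1-r)(h_0^2-rh_2^2)\le0.$$
By Cauchy–Schwarz, $|\rho|\le r$ implies $|P|\le r$. Take $r_0$ to be the maximum of $\frac34$ and the values $|\rho_{ab}|$ at one sufficiently late layer. ∎

At layer $\ell$, abbreviate the quantities of input $a$ by $K_a,d_a,f_a$. Introduce the coordinates
$$y_a=\frac{G_{aa}-K_a}{d_a},\qquad y_{ab}=\frac{G_{ab}}{\sqrt{G_{aa}G_{bb}}}-\rho^{(\ell)}_{ab}.$$
Let $\|\psi\|_{\ell,r}$ be the largest absolute value at $y=0$ of the $y$-derivatives of $\psi$ of orders $0,\dots,r$. Also put $\delta_\ell=\sum_af_a\sqrt{K_a}$. Since $d_\ell/\sqrt{K_\ell}\le2(\sqrt{K_\ell}-\sqrt{K_{\ell+1}})$, we have $\sum_\ell\delta_\ell<\infty$.

**Lemma 5.** *There is $\ell_0$ such that $\|\psi\circ\Phi^{\ell-s}\|_{s,r}\le C_r\|\psi\|_{\ell,r}$ whenever $\ell\ge s\ge\ell_0$.*

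*Proof.* It suffices to bound each derivative of $\Phi^{\ell-s}$ at $y=0$, uniformly in $s$ and $\ell$.

Consider first a diagonal coordinate, and let $J_\ell$ be the $j$th derivative of $Y_{\ell-1}\circ\dots\circ Y_s$ at $0$. By (A.3), the chain rule and induction on $j$, we have $|J_{\ell+1}|\le(1+Cd_\ell)|J_\ell|+Cd_\ell$. This is bounded because $\sum d_\ell<\infty$.

Now fix a pair $a\neq b$, and let $v=(y_a,y_b)$ at layer $s$. Let $P_t^v$ be the correlation map at layer $t\ge s$, evaluated at the variances that evolve from $v$. By the previous paragraph and (A.4), each $v$-derivative of $P_t^v$ of positive order at $v=0$ is $O(\delta_t)$, uniformly on the disc. By Cauchy's estimates, the same holds after further $\rho$-derivatives on $|\rho|\le r_0$.

Put $Q_{i,j}=P^v_{j-1}\circ\dots\circ P^v_i$. We claim that each mixed derivative of $Q_{i,j}$ at $(v,\rho)=(0,\rho^{(i)}_{ab})$ is bounded, uniformly in $s\le i\le j$. We use induction on the number of $v$-derivatives.

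With no $v$-derivatives, the claim is Cauchy's estimate for a self-map of the disc, together with Lemma 4. For the inductive step, use
$$\partial_vQ_{i,j}=\sum_{t=i}^{j-1}\big[(\partial_\rho Q_{t+1,j})\circ Q_{i,t+1}\big]\,\big[(\partial_vP_t^v)\circ Q_{i,t}\big].$$
Differentiate this identity further. Each resulting term contains derivatives of $Q$'s of lower order in $v$, evaluated on the kernel trajectory, and one factor $O(\delta_t)$. Since $\sum\delta_t<\infty$, the claim follows. ∎

## Upper bounds

We now prove Theorem 2. Part (a) holds because the factors of $R$ tend to $\sigma'(0)^2=1$.

### Connected correlators

At each layer put $\hat G_{ab}=G_{ab}/\sqrt{K_aK_b}$. Then
$$\hat G_{aa}=1+f_ay_a,\qquad \hat G_{ab}=(\rho^{(\ell)}_{ab}+y_{ab})\sqrt{\hat G_{aa}\hat G_{bb}}.$$
So $\|\hat G_{ab}\|_{\ell,r}\le C_r$. Conversely, each $\partial/\partial\hat G_{ab}$ is a combination of $y$-derivatives whose coefficients have norms $O(\max_af_a^{-1})$. By Lemma 3 this is $O(\ell^2)$.

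In the variables $\hat G$, the tensors $c_m$ are built, up to bounded constants, from the functions $\sigma(\sqrt{K_a}z)/\sqrt{K_a}$. These vanish at $0$ and have uniformly bounded derivatives of each positive order. So the normalized $c_m$ have bounded norms.

A hypertree on $B$ has at most $2(|B|-1)$ incidences, and each incidence costs one $\hat G$-derivative. With Lemma 5, this gives
$$\|\Gamma(\psi_B)\|_{s,r}\le C\,s^{4(|B|-1)}\prod_{i\in B}\|\psi_i\|_{s+1,\,r+|B|}.\tag{A.5}$$

We claim that, for suitable orders $r_k$ and all $L\ge\ell_0$,
$$|\mathcal V_L(\psi_1,\dots,\psi_k)|\le C_kL^{5(k-1)}\prod_i\|\psi_i\|_{L,r_k}.$$
For $k=1$ the left side is $|\psi_1(K^{(L)})|$, and the claim is clear. For $k\ge2$, normalize the norms to $1$ and put $\psi_i^s=\psi_i\circ\Phi^{L-s}$. Iterating the all-singleton term of (A.1) gives
$$\mathcal V_L(\psi_1,\dots,\psi_k)=\mathcal V_{\ell_0}(\psi^{\ell_0}_1,\dots,\psi^{\ell_0}_k)+\sum_{s=\ell_0}^{L-1}\ \sum_{|\pi|<k}\mathcal V_s\big(\Gamma(\psi_B^{s+1}):B\in\pi\big).$$

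The first term is bounded by Lemmas 2 and 5. By induction on $k$, Lemma 5 and (A.5), a partition with $m<k$ blocks contributes at most
$$Cs^{5(m-1)+4(k-m)}\le Cs^{5(k-1)-1}.$$
Summing over $s$ proves the claim. Taking $\psi_i=\hat G_{a_ib_i}$ proves Theorem 2(b). ∎

### Finite networks

For one input, let $y_\ell=(G^{(\ell)}-K_\ell)/d_\ell$. Then
$$y_{\ell+1}=Y_\ell(y_\ell)+\zeta_\ell,\tag{A.6}$$
where $\zeta_\ell$ is a martingale difference with conditional variance $c_2(G^{(\ell)})/(nd_{\ell+1}^2)$. Note that $c_2(G)\le CG^2$.

Start at a layer $s$ from which (A.3) holds, and stop when $|y_\ell|$ first exceeds $M$. The second moment $m_\ell$ of the stopped process satisfies
$$m_{\ell+1}\le e^{C(1+M)d_\ell}m_\ell+\frac{C(1+Mf_\ell)^2}{nf_\ell^2}.$$
Use $\sum_{\ell\ge s}d_\ell\le K_s$, the bound $f_\ell\le CK_s$, and Chebyshev's inequality. For every $M>0$ we obtain
$$\mathbb P\Big(\max_{s\le\ell\le L}|y_\ell|>M\Big)\le\frac{Ce^{C(1+M)K_s}}{M^2}\Big(\mathbb Ey_s^2+\frac1n\sum_{\ell=s}^{L-1}f_\ell^{-2}\Big).\tag{A.7}$$

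Let $L=O(n^{1/5})$. Bounded depths are covered by Lemma 2, so by passing to subsequences we may assume $L\to\infty$. Given a large $M$, fix $s$ so that, for every input,
$$(1+M)K_s\le1,\qquad Mf_\ell\le\tfrac12\quad(\ell\ge s),\qquad \sum_{\ell\ge s}\delta_\ell\le M^{-2}.$$
Lemma 2 gives $\mathbb Ey_s^2\to0$. By Lemma 3 and (A.7), all diagonal coordinates stay in $[-M,M]$ with probability at least $1-CM^{-2}-o(1)$. On this event $G^{(L)}_{aa}/K^{(L)}_{aa}\to1$, since $f_L\to0$.

While the diagonal coordinates stay in this range, the normalized entries of $G^{(\ell+1)}-\Phi(G^{(\ell)})$ have conditional variance $O(1/n)$. They are therefore all at most $n^{-1/4}$, outside an event of probability $O(Ln^{-1/2})$.

For a pair of inputs, let $\Delta_\ell$ be the hyperbolic distance between the correlation coefficients of $G^{(\ell)}$ and $K^{(\ell)}$. By the Schwarz–Pick lemma, $P$ does not increase this distance at fixed variances. While $\Delta_\ell\le1$, Lemma 4 makes hyperbolic and Euclidean distances comparable. Accounting for the displaced variances through (A.4), and for the noise, gives
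$$\Delta_{\ell+1}\le\Delta_\ell+CM\delta_\ell+Cn^{-1/4}.$$
Now $\Delta_s\to0$ in probability and $Ln^{-1/4}\to0$. So $\Delta_\ell$ stays below $1$, and $\Delta_L\le C/M+o(1)$. Letting $M\to\infty$ proves Theorem 2(c). ∎

## Analytic activation functions

We prove Theorem 1. Let $\sigma_o$ and $\sigma_e$ be the odd and even parts of $\sigma$. Then $F=\langle\sigma_o^2+\sigma_e^2\rangle$. By analyticity and item 2,
$$\sigma_o^2+\sigma_e^2=z^2-\frac{\alpha}{(2p+1)!!}z^{2p+2}+\cdots$$
for some $p\ge1$ and $\alpha>0$. Thus $K_{\ell+1}^{-p}-K_\ell^{-p}\to\alpha p$, and $K_\ell\sim(\alpha p\ell)^{-1/p}$.

Near $0$, write $(\sigma_o,\sigma_e)=r(\cos\theta,\sin\theta)$, where $r=z+\cdots$ and $\theta=\beta z^q+\cdots$ are odd. The even part of $\sigma'^2$ is $r'^2+r^2\theta'^2$, and
$$r'^2=1-\frac{\alpha}{(2p-1)!!}z^{2p}+\cdots,\qquad r^2\theta'^2=\beta^2q^2z^{2q}+\cdots.$$
Therefore
$$\langle\sigma'^2\rangle_K=1-\alpha K^p+\lambda K^q+O\big(K^{\min(p,q)+1}\big),$$
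with the $\lambda$ term absent if $q=\infty$. Summing logarithms along the flow gives the three cases.

For (1), put $t=\tanh z_0$ and $T=\tanh z$, so that $\sigma=T/(1+tT)$. Then
$$\sigma_o^2+\sigma_e^2=\sum_{m\ge1}(2m-1)t^{2m-2}T^{2m},\qquad z^2=\sum_{m\ge1}\frac1m\Big(1+\frac13+\dots+\frac1{2m-1}\Big)T^{2m}.$$
For $t^2=2/9$ the coefficients agree at $m=1,2$. For $m\ge3$ the first series has the smaller coefficient, because $m(2m-1)(2/9)^{m-1}<1$. Hence $F(K)<K$ for all $K>0$, and $\sigma$ is admissible.

The difference at $m=3$ is $\frac{23}{45}-\frac{20}{81}=\frac{107}{405}$. So $p=2$, $\alpha=107/27$, $q=1$ and $\lambda=2/9$. This gives the stated asymptotics of $K_\ell$ and $R_{aa}$.

For two inputs of equal norm, use $\sigma=z-tz^2-\frac12t^2z^3+\cdots$. Wick's theorem gives, uniformly in $\rho\in[-1,1]$,
$$P(K,K,\rho)-\tfrac12=\big(\rho-\tfrac12\big)\big[1-2t^2K(1-\rho)\big]+O(K^2),$$
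$$\langle\sigma'(\phi_a)\sigma'(\phi_b)\rangle=1+t^2K(4\rho-3)+O(K^2).$$
By Lemma 4, $1-\rho^{(\ell)}_{ab}$ is bounded below. Since $K_\ell\to0$ and $\sum K_\ell=\infty$, the first line forces $\rho^{(\ell)}_{ab}\to\frac12$. All factors of $R_{ab}$ are positive, so the second line gives
$$\log R^{(\ell)}_{ab}\sim-t^2\sum_{s<\ell}K_s\sim-\sqrt{8\ell/321}.\qquad∎$$

## Construction of the extremal activation

### The family of activations

The classical identity $\langle e^{-w^2/(2z^2)}\rangle_K=e^{-w/\sqrt K}$ extends analytically from $w>0$ to $|\arg w|<\pi/4$. Taking $w=2$, and the real part at $w=2+i$, gives (2).

The function $z^{-2}g(2^jz)$ is smooth, even and flat at $0$, and it decays at infinity with all its derivatives. Restrict $\varepsilon_j\ge0$ by requiring
$$(1+|z|)\,\big|\partial_z^m\big(\varepsilon_jz^{-2}g(2^jz)\big)\big|\le2^{-j}/100\qquad(m\le j+1).$$
Then $u(z)=z^{-2}\sum_j\varepsilon_jg(2^jz)$ is smooth and flat at $0$, with $|u|,|zu'|\le0.02$.

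The bracket $Q$ in (3) satisfies $0.48\le Q\le1.52$ and $|zQ'|\le0.27$. So $\sigma'=(2Q+zQ')/(2\sqrt Q)$ is bounded below by a positive constant. Each derivative of $\sigma$ of positive order is bounded, uniformly over the allowed $\varepsilon_j$. Also $\sigma=z+z^2/4-z^3/32+\cdots$, which gives item 3 and
$$\langle\sigma'^2\rangle_K=1+K/16+O(K^2).\tag{A.8}$$

Since $z^2\tanh z$ is odd,
$$D(K):=K-F(K)=\langle z^2u\rangle_K=\sum_j\varepsilon_jH(4^jK).$$
Moreover $|D'|=|\langle2z^2u+z^3u'\rangle_K|/(2K)\le0.03$. Hence (A.3) and (A.7) hold from the first layer, with constants uniform over the family.

Put $\bar K_j=(2^{j+1}\pi)^{-2}$. The positive zeros of $H(4^jK)$ are the points $\bar K_j/m^2$ with $m\ge1$, and each is exactly double. If every $\varepsilon_j$ is positive, then $D>0$ on $(0,\infty)$, and $\sigma$ is admissible.

### Passage through one bottleneck

Fix $J\ge1$ and $\varepsilon_0,\dots,\varepsilon_{J-1}>0$. Set $\varepsilon_J=N^{-2}$, and for now set all later $\varepsilon_j$ to zero. We let $N\to\infty$. In this subsection and the next two, constants may depend on $J$ and the fixed $\varepsilon_j$, but not on $N$.

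Write $\bar K=\bar K_{J-1}$, and let $D_0$ be $D$ at $\varepsilon_J=0$. The only zero of $D_0$ above $\bar K/4$ is $\bar K$, and $\mu=D_0''(\bar K)>0$. The added term is positive above $\bar K/4$ and vanishes at $\bar K/4$. So the orbit from $K_1=1$ decreases to $\bar K/4$, and
$$D(K)\asymp N^{-2}+(K-\bar K)^2\qquad\text{on }[\bar K/3,1].$$

Let $L$ be the first layer with $K_L\le\bar K/2$. Define the *window* $\ell_-\le\ell<\ell_+$ to be the set of layers with $|K_\ell-\bar K|\le N^{-1/2}$.

Over one step, $D$ changes by a bounded factor. So sums $\sum d_\ell^{-j}$ are comparable to integrals $\int D^{-j-1}dK$. For layers up to $L$, this gives
$$L\asymp\ell_+-\ell_-\asymp N,\qquad d_\ell\ge cN^{-2},\qquad \sum_{\text{window}}d_\ell=O(N^{-1/2}),\tag{A.9}$$
$$\tau^2:=\sum_{\text{window}}\frac{c_2(K_\ell)}{d_{\ell+1}^2}\asymp N^5,\qquad \sum_{\text{outside}}d_\ell^{-2}=O(N^{5/2}).\tag{A.10}$$
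We also have $L-\ell_+\to\infty$.

### Correlators after the bottleneck

**Lemma 6.** *There is $c>0$ such that, for all large $N$, some layer $\ell\asymp N$ satisfies $|V_{2k}^{(\ell)}|>c\,\ell^{5(k-1)}$ for all $2\le k\le J$.*

*Proof.* Put $w_k(\ell)=V_{2k}^{(\ell)}\big/\big(d_\ell^k\tau^{2(k-1)}\big)$, so that $w_k(1)=0$. Divide (A.2) by $d_{\ell+1}^k\tau^{2(k-1)}$. A term with $m$ blocks and $E$ edges becomes
$$\Big(\frac{d_\ell}{d_{\ell+1}}\Big)^kd_\ell^{\,m-1+E-k}\,\tau^{-2(k-m)}\prod_Bc_{|B|}^{(\deg B)}(K_\ell)\prod_ew_{|e|}(\ell).$$
We group the terms as
$$w_k(\ell+1)=\big(1+O(d_\ell)\big)w_k(\ell)+S_k(\ell)+I_k(\ell).\tag{A.11}$$
The first term has $m=k$ and $E=1$. The sum $S_k$ contains the terms with $m=k$ and $E\ge2$, and $I_k$ contains those with $m<k$. Both involve only $w_j$ with $j<k$.

*Up to the end of the window.* Suppose the $w_j$ with $j<k$ are bounded for $\ell\le L$. Then $S_k=O(d_\ell)$. By (A.9) and (A.10), a term of $I_k$ with $m\ge2$ is $O(N^{-3})$, and the term with $m=1$ is $O(N^{5-3k})$. Hence $\sum_{\ell<L}|I_k|=o(1)$ for $k\ge3$. For $k=2$, the term $I_2$ sums to $1$ over the window and to $o(1)$ outside it.

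By induction, each $w_k$ is bounded. Every term of $S_k$ contains a lower $w_j$, so a second induction gives $w_k=o(1)$ before the window. Inside the window $\sum d_\ell=o(1)$. Therefore
$$w_2(\ell_+)=1+o(1),\qquad w_k(\ell_+)=o(1)\quad(k\ge3).$$

*After the window.* Put $\xi_\ell=\bar K-K_\ell$. Then $\xi_{\ell_+}=o(1)$ and $\xi_{\ell+1}-\xi_\ell=d_\ell\asymp\xi_\ell^2$. We claim that, uniformly for $\ell_+\le\ell\le L$,
$$w_k(\ell)=A_k(-\mu\xi_\ell)^{k-2}+O(\xi_\ell^{k-1})+o(1).\tag{A.12}$$
Here $A_2=1$, and $(k-2)A_k=\sum A_{|e|}A_{|e'|}$, summed over the two-edge hypertrees $\{e,e'\}$ on $k$ points. All $A_k$ are positive.

For $k=2$ the claim follows from (A.11), since $S_2=0$. Let $k\ge3$, and assume it for smaller $k$. We have $F''(K_\ell)=-\mu+O(\xi_\ell)$, while $F'(K_\ell)$ and $d_\ell/d_{\ell+1}$ equal $1+O(\xi_\ell)$.

A two-edge hypertree has exactly one vertex of degree two, and $|e|+|e'|=k+1$. A hypertree with $E\ge3$ edges contributes
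$$d_\ell^{E-1}\big[O(\xi_\ell^{k-1-E})+o(1)\big]=d_\ell\big[O(\xi_\ell^{k-2})+o(1)\big].$$
Thus
$$S_k(\ell)=d_\ell\big[(k-2)A_k(-\mu)^{k-2}\xi_\ell^{k-3}+O(\xi_\ell^{k-2})+o(1)\big].$$
Also $(k-2)\xi_\ell^{k-3}d_\ell=\xi_{\ell+1}^{k-2}-\xi_\ell^{k-2}+O(d_\ell\xi_\ell^{k-2})$. Sum (A.11) from $\ell_+$ to $\ell$. The products of the factors $1+O(d)$ are $1+O(\xi_\ell)$, and (A.12) follows.

Fix $\xi>0$ so small that, on $[\xi,2\xi]$, the main term of (A.12) is at least twice the $O$-term for all $k\le J$. The first layer with $\xi_\ell\ge\xi$ has $\xi_\ell\le2\xi$ and $\ell\asymp N$. At this layer $|w_k|$ and $d_\ell$ are bounded below, while $\tau^2\asymp\ell^5$. ∎

### The finite network after the bottleneck

**Lemma 7.** *For every $\delta>0$ there is $A$ with the following property. At width $n=\lceil\tau^2/A\rceil$, and for all large $N$, each of the events*
$$|G^{(L)}/\bar K-1|<2\delta,\qquad |G^{(L)}/\bar K-\tfrac14|<2\delta$$
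*has probability greater than $\frac12-\delta$. Moreover $L\le Cn^{1/5}$, with $C$ depending on $\delta$ but not on $N$.*

*Proof.* The last assertion follows from (A.9) and (A.10). We first show that, for fixed $A$, the variable $y_{\ell_+}$ converges in law to $\mathcal N(0,A)$.

By (A.7) and (A.10), $y_{\ell_-}\to0$ in probability. In the window, stop (A.6) when $|y|$ exceeds $N^{1/8}$. Until then, $G^{(\ell)}=\bar K+o(1)$. By (A.3) and (A.9), the accumulated drift $\sum|Y_\ell(y_\ell)-y_\ell|$ is $O(N^{1/4}N^{-1/2})=o(1)$.

The stopped martingale $\sum\zeta_\ell$ has variance at most $A+o(1)$. By Doob's inequality, the probability of stopping tends to $0$. So its conditional variances sum to $A+o(1)$ with probability tending to one. Its conditional fourth moments sum to $O(N\cdot n^{-2}N^8)=O(1/N)$. These two facts verify the hypotheses of the martingale central limit theorem [15], which gives the stated convergence.

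Next fix an integer $j$, of either sign. Since $F'\to1$ near the window,
$$(K_{\ell_++j}-K_{\ell_+})/d_{\ell_+}\to-j.$$
Restart the chain at layer $\ell_+$ from the value $K_{\ell_++j}$. By (A.7), applied along the shifted orbit, it reaches $K_{L+j}+o(1)$ at layer $L$ in probability. Indeed, consecutive steps $d_\ell$ are comparable, so the relevant sum of $f_\ell^{-2}$ is $O(N^{5/2})=o(n)$.

The chain can be written as $G\mapsto n^{-1}\sum_i\sigma(\sqrt G\,Z_i)^2$, with independent standard Gaussians $Z_i$ at each layer. This map increases with $G$, because $\sigma$ is increasing and $\sigma(0)=0$. So we can bound the actual chain above and below by restarted ones.

On compact subsets of $(\bar K/4,\bar K)$, the function $D\ge D_0$ is bounded below. Hence there is $m$, independent of $N$ and $A$, with
$$K_{L-m}>(1-\delta)\bar K,\qquad K_{L+m}<(\tfrac14+\delta)\bar K.$$
Choose $A$, and then an integer $M$, such that $\mathcal N(0,A)$ gives mass greater than $\frac12-\delta$ to $(m+1,M)$.

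If $y_{\ell_+}\in(m+1,M)$, comparison places $G^{(L)}$ between $K_{L-m}$ and $K_{L-M-1}<\bar K$, up to an error that tends to zero in probability. If $-y_{\ell_+}\in(m+1,M)$, it likewise places $G^{(L)}$ between $K_{L+M+1}>\bar K/4$ and $K_{L+m}$. ∎

### Infinitely many bottlenecks

We finish the proof of Theorem 3. Enlarging $\eta$ only strengthens its conclusions, so we may assume that $\eta_\ell$ is nonincreasing and $\eta_\ell\ge\ell^{-1/2}$. Choose increasing integers $T_J$ with $20\,\eta_{T_J}\le\bar K_J$.

Fix an allowed $\varepsilon_0>0$. At stage $J\ge1$, choose $\varepsilon_J=N^{-2}$ so small that the truncated activation has three properties.

- $K_{T_J}>\bar K_{J-1}$. This is possible because at $\varepsilon_J=0$ the orbit stays above $\bar K_{J-1}$ forever.
- At some layer $\ell_J\ge J$, we have $|V_{2k}^{(\ell_J)}|>\eta_{\ell_J}\ell_J^{5(k-1)}$ for $2\le k\le J$. This follows from Lemma 6, since $\eta_\ell\to0$.
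- The probability bounds of Lemma 7 hold with $\delta=1/J$, at a width $n_J\ge J$ and a depth $L_J\le n_J^{1/5}/\eta_{n_J}$.

At that depth we also have $|K_{L_J}/\bar K_{J-1}-\frac12|<C\bar K_{J-1}$. Here $C$ is independent of $J$, because $D(K)\le CK^2$ uniformly over the family.

These are finitely many strict inequalities, at fixed layers and widths. The kernel and, by (A.2), the correlators depend continuously on the later $\varepsilon_j$. So does the law of $G^{(L_J)}$, in the weak topology, and the events in Lemma 7 are open. The inequalities therefore survive if all later $\varepsilon_j$ obey sufficiently small positive upper bounds.

We impose these bounds and continue. Each $\varepsilon_j$ receives only finitely many constraints, so all of them can be chosen positive. The resulting $\sigma$ is admissible and has the three properties for every $J$.

The second property is Theorem 3(b).

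The third shows that $G^{(L_J)}/K_{L_J}$ converges in law to $2$ or $\frac12$, each with probability $\frac12$. Since $\phi_1^{(L_J)}$ is conditionally Gaussian with variance $G^{(L_J)}$, this is Theorem 3(c).

Finally, for $T_{J-1}\le\ell\le T_J$, the first property gives $K_\ell>\bar K_{J-1}\ge20\,\eta_\ell$. By (A.8), for all large $\ell$,
$$\log R^{(\ell)}\ge\frac1{17}\sum_{s<\ell}K_s-C\ge\frac{20}{17}\,\eta_\ell(\ell-1)-C\ge\eta_\ell\,\ell.$$
This is Theorem 3(a). ∎
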